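# Economic lot-sizing with piecewise linear production costs: the complexity of choosing the breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-item lot-sizing over $T$ periods, with piecewise linear production costs that have a fixed number $m$ of given stationary breakpoints, can be solved in $O(T^{m+2}\log T)$ time (Ou, 2017). Such breakpoints arise as the cumulative capacities of production centers that are filled in priority order. We study the problem in which these $m$ capacities are chosen together with the production plan, at a concave acquisition cost. For fixed $m$ we solve it in $O(T^{m^2+3m+2}\log T)$ time. Our main result is that the leading term of this exponent is optimal: under the Strong Exponential Time Hypothesis, there is no $O(T^{m^2-\varepsilon})$ algorithm for any $m\ge2$ and $\varepsilon>0$. This holds without backlogging, with nonnegative integer data, linear holding and acquisition costs, and unit costs that are nondecreasing in the priority order. For that class we also give an approximation scheme in which the exponent of $T$ remains $m+2$, up to logarithmic factors.

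*Keywords:* Economic lot-sizing; Capacity acquisition; Algorithm design; Fine-grained complexity

## 1. Introduction

A manufacturer faces demands $d_1,\dots,d_T\ge0$ for a single item. Write $D_t=d_1+\dots+d_t$, and let $X_t$ and $I_t$ be the production and the ending inventory of period $t$. There are $m+1$ production centers. The first $m$ have stationary capacities $c_1,\dots,c_m\ge0$, and the last, which may be a subcontractor, is unlimited. Put $B_0=0$, $B_\ell=c_1+\dots+c_\ell$ for $1\le \ell\le m$, and $B_{m+1}=D_T$.

The centers are filled in index order, so a production quantity $X$ places the load
$$x_\ell=\min\{X,B_\ell\}-\min\{X,B_{\ell-1}\}$$
on center $\ell$. With setup costs $\alpha_{\ell,t}\ge0$ and unit costs $p_{\ell,t}$, the production cost is
$$P_t(X,B)=\sum_{\ell=1}^{m+1}\big[\alpha_{\ell,t}\mathbf 1\{x_\ell>0\}+p_{\ell,t}x_\ell\big].$$
The inventory cost $H_t$ is concave on each of $(-\infty,0]$ and $[0,\infty)$, with $H_t(0)=0$. A sufficiently large fixed charge on negative inventory gives the case without backlogging. Acquiring the capacities costs $G(B)$, where $G$ is concave. The problem is to choose both $X$ and $B$ so as to

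$$
\begin{aligned}
\text{minimize}\quad &G(B)+\sum_{t=1}^T\big[P_t(X_t,B)+H_t(I_t)\big]\\
\text{subject to}\quad &I_t=I_{t-1}+X_t-d_t,\quad X_t\ge0\qquad(t=1,\dots,T),\\
&I_0=I_T=0,\qquad 0\le B_1\le\dots\le B_m\le D_T.
\end{aligned}
$$

When $B$ is given, this is an instance of the problem ELS-PL of Ou (2017), who motivates piecewise linear costs by production centers of this kind. We call the design problem above ELS-PL-D.

Ou solves ELS-PL in $O(T^{m+2}\log T)$ time. The design problem has only $m$ more continuous variables, so one might expect its exponent to be linear in $m$ as well. We show that, under a standard hypothesis, the exponent is $m^2+O(m)$. In the upper bounds, arithmetic operations and cost evaluations take constant time.

**Theorem 1.** *For fixed $m$, ELS-PL-D can be solved in $O(T^{m^2+3m+2}\log T)$ time.*

Call an instance *simple* if:

- backlogging is not allowed;
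- $H_t(I)=h_tI$ and $G=\sum_\ell g_\ell c_\ell$;
- $p_{1,t}\le\dots\le p_{m+1,t}$ for every $t$;
- all data are nonnegative integers.

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $n$ variables has no $O(2^{\delta n})$ algorithm. The strong version (SETH) states that for every $\delta>0$ there is a $k$ such that $k$-SAT has no $O(2^{(1-\delta)n})$ algorithm (Impagliazzo & Paturi, 2001). Our main result is the following lower bound, in the usual word-RAM model.

**Theorem 2.** *Consider simple instances whose numbers have $O(m^2\log T)$ bits.*

*(a) Under SETH, for every fixed $m\ge2$ and $\varepsilon>0$, they cannot be solved in $O(T^{m^2-\varepsilon})$ time.*

*(b) Under ETH, they cannot be solved in $f(m)\,T^{o(m^2)}$ time for any function $f$.*

Thus, under SETH, choosing the breakpoints is strictly harder than planning with given breakpoints for every $m\ge3$. On simple instances the quadratic exponent disappears if a small error is tolerated.

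**Theorem 3.** *For fixed $m$ and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate solution of a simple instance can be found in $O\big((\varepsilon^{-1}\log(TD_T))^m\,T^{m+2}\log T\big)$ time.*

A small example shows where $m^2$ comes from. Let $m=2$, $d=(0,0,7,0,0,9)$ and $G=B_1+B_2$, without backlogging. Setups are prohibitively expensive for center 3 in all periods, and for center 2 in periods 1, 2 and 4. Let $h_3=1$, and let all other costs be zero. Meeting the total demand requires $3(B_1+B_2)\ge16$. The cost $16/3$ is attained only if all usable capacity is filled and $I_3=0$, that is, if
$$2B_1+B_2=7,\qquad B_1+2B_2=9.$$
The optimum $B=(5/3,11/3)$ is therefore determined by a $2\times2$ matrix of lot counts. In general the matrix is $m\times m$, and our reduction uses it to store about $m^2\log_2T$ bits in the capacities.

Section 2 reviews related work. Section 3 proves Theorems 1 and 3, Section 4 proves Theorem 2, and Section 5 concludes. We assume throughout that $T\ge2$ and $D_T>0$.

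## 2. Literature review

Florian and Klein (1971) solved lot-sizing with one given stationary capacity by decomposing plans into regeneration intervals, and Swoveland (1975) extended this structure to piecewise concave costs. With arbitrary capacities the problem is NP-hard (Florian, Lenstra, & Rinnooy Kan, 1980).

For $m$ given stationary breakpoints, Koca, Yaman, and Aktürk (2014) obtained an $O(T^{2m+3})$ algorithm. Ou (2017) reduced this to $O(T^{m+2}\log T)$ for piecewise linear costs. Papadopoulos (2024) reports an $O(T^{m+2})$ algorithm, and Papadopoulos (2026) obtains the same exponent for piecewise concave costs. Mehiri, Absi, and Suzanne (2026) derive polynomial cases from the additive structure of the production bounds. All of these works take the breakpoints as data.

The closest work on choosing them is by Atamtürk and Hochbaum (2001). They optimize a single stationary capacity jointly with production and subcontracting, and give polynomial algorithms for concave costs. Theorem 1 is a fairly direct extension of this extreme-point approach to several capacities. We know of no earlier polynomial algorithm for the design problem with $m\ge2$, and of no lower bound on its exponent.

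Our reduction uses two familiar devices. The variables of a formula are split into equal groups, as in Pătraşcu and Williams (2010), and the state of a finite automaton is kept in the residue of a counter. A related SETH lower bound for a numerical problem is that of Abboud, Bringmann, Hermelin, and Shabtay (2019) for Subset Sum. The ingredients specific to our problem are the storage of a matrix in $m$ capacities (Lemma 2) and a cost structure that reads its rows back (Lemma 4).

## 3. Exact and approximate algorithms

We use the following result.

**Ou's theorem** (Ou, 2017, Theorem 1). *Let $m$ be fixed and the breakpoints be given. Suppose that each production cost vanishes at zero and is affine on each interval $(B_{\ell-1},B_\ell]$, and that the inventory costs are as in Section 1. Then an optimal plan can be found in $O(T^{m+2}\log T)$ time.*

It applies to $P_t(\cdot,B)$ for every feasible $B$, after coinciding breakpoints are merged.

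Call the following equations in $B_1,\dots,B_m$ *basic*:
$$B_\ell=B_{\ell+1}\quad(0\le\ell\le m),\qquad\qquad \sum_{\ell=1}^m n_\ell B_\ell=D_v-D_u.$$
Here $0\le u<v\le T$, and the $n_\ell$ are nonnegative integers with sum at most $T$.

**Lemma 1.** *There is an optimal solution in which $B$ satisfies $m$ linearly independent basic equations.*

*Proof.* For each period fix a weak sign for $I_t$ and an index $\ell_t\in\{1,\dots,m+1\}$. Require $X_t\ge B_{\ell_t-1}$, and also $X_t\le B_{\ell_t}$ if $\ell_t\le m$. The resulting polytopes in $(X,B)$ cover the feasible region. On each of them the loads are nonnegative linear functions, so the objective is concave. Hence some vertex $(X,B)$ of one of these polytopes is optimal.

Suppose that the basic equations satisfied by $B$ have rank less than $m$. Let $\dot B\ne0$ solve their homogeneous versions, with $\dot B_0=\dot B_{m+1}=0$. Then $B_\ell=B_{\ell'}$ implies $\dot B_\ell=\dot B_{\ell'}$. Set $\dot X_t=\dot B_\ell$ whenever $X_t=B_\ell$ for some $0\le\ell\le m$, and call the other periods fractional.

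Consider an interval between consecutive zeros of the inventory. If it has no fractional period, its balance equation is basic, so $\dot X$ sums to zero over it. Otherwise, define $\dot X$ on its fractional periods so that this sum is zero. Every constraint that is tight at $(X,B)$ now stays tight along $\pm(\dot X,\dot B)$. This is impossible at a vertex. ∎

*Proof of Theorem 1.* There are $O(T^{m+2})$ basic equations, and hence $O(T^{m(m+2)})$ systems of $m$ of them. Solve each nonsingular system. If its solution $B$ is feasible, apply Ou's theorem and add $G(B)$. By Lemma 1, the best solution found is optimal. ∎

*Proof of Theorem 3.* Take an optimum $(X,B)$ as in Lemma 1. Its system has integer data, and by Hadamard's inequality the determinant has absolute value at most $T^m$. Thus each $c_\ell$ is either zero or in $[T^{-m},D_T]$.

Round each positive $c_\ell$ up to the nearest number $c'_\ell$ of the form $T^{-m}(1+\varepsilon)^k$, with $k\ge0$ an integer, and leave zero capacities unchanged. Put $B'_\ell=\min\{D_T,c'_1+\dots+c'_\ell\}$. Then $B'\ge B$, and the acquisition cost grows by a factor of at most $1+\varepsilon$.

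Keep the plan $X$. A center with positive load under $B'$ also has positive load under $B$, so setup costs do not increase. The variable production cost in period $t$ is
$$p_{m+1,t}X_t-\sum_{\ell=1}^m(p_{\ell+1,t}-p_{\ell,t})\min\{X_t,B_\ell\},$$
which does not increase either. It therefore suffices to apply Ou's theorem to all $O((\varepsilon^{-1}\log(TD_T))^m)$ rounded capacity vectors. ∎

## 4. The lower bound

Fix $m\ge2$ and write $[k]=\{1,\dots,k\}$. Given a CNF formula on $n$ variables, put
$$\nu=\lceil n/m^2\rceil,\qquad N=2^\nu,\qquad R=2mN,\qquad q=m^2(2m+2).$$
After adding dummy variables, split the variables into groups $V_{r,j}$ of size $\nu$, for $r,j\in[m]$. An integer $w$ encodes an assignment to a group through the binary digits of $w\bmod N$.

Let $L$ be $m$ plus the number of clauses. The horizon will have
$$T=m+2+L\big(3q+R(mq+2)\big)=O(m^5LN)\tag{1}$$
periods. Put $\eta=1/(4L)$ and $\zeta=\eta/(4T)$.

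The intended breakpoints are close to the nominal values $1,q,\dots,q$. At this coarse scale, the setup decisions are forced to follow a finite automaton. The small deviations from the nominal values store a truth assignment, in $m$ rows of $m$ groups each. For every clause, the automaton reads one row and checks that one of its groups satisfies the clause.

### 4.1. Storing $m^2$ integers in $m$ numbers

Let
$$\Lambda=m!\,R^m,\qquad Q=2\Lambda R+1,\qquad \theta_r=\frac{\zeta\,Q^{r-m}}{2\Lambda}\quad(r\in[m]).$$
Note that $R\theta_r\le\zeta$. A *record* is a pair $(\tau,a)$ with $\tau\in[R]$, $a\in[R]^m$ and $a_1=1$. Its *words* are $w_1=\tau$ and $w_j=\tau+a_j$ for $j\ge2$. A vector $\xi\in\mathbb R^m$ *stores* the record *in row $r$* if
$$a\cdot\xi=\tau\theta_r.$$

**Lemma 2.**

*(a) If $\xi$ stores at least one record in every row, then it stores exactly one in every row.*

*(b) For any $m\times m$ array of residues modulo $N$, there is a $\xi$ with $\|\xi\|_\infty\le\zeta/2$ that stores in each row a record whose words have the residues prescribed for that row. These records satisfy $\tau+a_2+\dots+a_m\le R$.*

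*Proof.* (a) Choose a stored record $(\tau^r,a^r)$ in each row $r$, and let $(\tau,a)$ be any record stored in row $s$. These $m+1$ vectors in $[R]^m$ are linearly dependent. By Cramer's rule there is a nontrivial relation
$$\lambda a+\sum_r\lambda_ra^r=0$$
with integer coefficients of absolute value at most $\Lambda$. Taking the inner product with $\xi$ gives $\sum_r\gamma_rQ^r=0$, where $\gamma_s=\lambda_s\tau^s+\lambda\tau$ and $\gamma_r=\lambda_r\tau^r$ for $r\ne s$.

The first nonzero $\gamma_r$ would be divisible by $Q$. Since $|\gamma_r|<Q$, all of them vanish. Thus $\lambda_r=0$ for $r\ne s$. The first coordinate of the relation now gives $\lambda=-\lambda_s\ne0$. Hence $a=a^s$, and $\gamma_s=0$ gives $\tau=\tau^s$.

(b) Choose $\tau^r\in[N]$ with the required residue. For each $j\ge2$, two values of $a^r_j\in[2N]$ give the required residue of $\tau^r+a^r_j$. The determinant of the matrix with rows $a^r$ is a multilinear polynomial in these entries. It is nonzero, since it contains the monomial $a^2_2\cdots a^m_m$. A nonzero multilinear polynomial cannot vanish on a whole product of two-element sets, so some choice makes the matrix nonsingular.

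Solve the equations $a^r\cdot\xi=\tau^r\theta_r$. The determinant is a nonzero integer, so Cramer's rule gives $\|\xi\|_\infty\le m!\,R^m\theta_m=\zeta/2$. Finally, $\tau^r+\sum_{j\ge2}a^r_j\le(2m-1)N\le R$. ∎

### 4.2. The instances

We construct one instance for each permutation $\pi$ of $[m]$ with $\pi(1)=1$. Write $b_i=B_{\pi(i)}$, and call it the capacity of *type* $i$. The *nominal sizes* of the types are $s_1=1$ and $s_2=\dots=s_m=q$. For now we allow rational data and unit costs as low as $-2$; Section 4.6 removes both. Backlogging is not allowed, and all costs not specified below are zero.

**Layout.** The horizon consists of $t_0=m+1$ initial periods, then $L$ *blocks*, then one final period. Periods in blocks are called *main* periods, and each has a *nominal demand*. A *round* is a sequence of $q$ periods, labeled $0,\dots,q-1$, each with nominal demand 1. A block consists of:

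1. a *selector* of $2q$ periods, the last with nominal demand $q$ and the others with nominal demand 0;
2. an *opening round*;
3. *steps* $k=1,\dots,R$. Each step consists, in order, of a *control period*, a *gate round*, a second control period, and one *price round* for each $i=2,\dots,m$. Control periods have nominal demand 0.

This gives (1). Let $o_\beta$ be the period just before block $\beta$.

**Lanes.** Divide the labels $0,\dots,q-1$ into $m^2$ intervals of length $2m+2$. These are called *lanes* and are indexed by $(r,j)\in[m]^2$. Within its lane, a label has a *position* in $\{0,\dots,2m+1\}$ and a *phase* $\varphi=\lceil\text{position}/2\rceil$. For each lane $(r,j)$, fix an ordering $\omega(1),\dots,\omega(m-1)$ of $\{2,\dots,m\}$, with $\omega(1)=j$ if $j\ge2$.

**Acceptance sets.** Block $\beta$ has a set of integers $S_\beta(r,j)$ for each lane. For $\beta\le m$, let $S_\beta(\beta,1)=\mathbb Z$ and let the other sets be empty. Each remaining block corresponds to a clause. For such a block, $S_\beta(r,j)$ consists of the integers that encode an assignment to $V_{r,j}$ making some literal of the clause true.

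**Types and unit costs.** Each main period $t$ has a type $i(t)$ and a unit cost $p_t$ common to all centers, and is either *open* or *closed*. In the table, the position, the phase $\varphi$ and the ordering $\omega$ are those of the period's label.

| Period | Type | $p_t$ | Open when |
|---|---|---|---|
| selector | 1 | 2 | always |
| control | 1 | 0 | always |
| opening round | 2 | 2 | the position is 0 |
| gate round of step $k$ | $\omega(\varphi)$ if $1\le\varphi<m$, otherwise 2 | $2\cdot\mathbf 1\{\varphi=0\}$ | the position is at most $2m$, subject to the rule below |
| price round $i$ of step $k$ | $i$ | $2\cdot\mathbf 1\{\varphi=0\}-\rho_t$ | the position is even, and equals $2m$ if $k=R$ |

The discount in price round $i$ is
$$\rho_t=\begin{cases}1-\mathbf 1\{i=\omega(\varphi)\}&\text{if }1\le\varphi<m,\\2&\text{otherwise.}\end{cases}$$
Outside price rounds, put $\rho_t=0$.

The *acceptance rule* concerns position 1 of lane $(r,j)$ if $j=1$, and position 3 if $j\ge2$. In the gate round of step $k$ of block $\beta$, that position is open only if $k\in S_\beta(r,j)$.

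**Demands.** Put $d_1=1/2$, $d_{1+i}=U_i:=s_i+\zeta$ for $i\in[m]$, and $d_T=q$. Let $\Delta_t$ be the total nominal demand of the main periods up to $t$. Periods with position $0$ or $2m-2$ in a gate round are called *checkpoints*. For $t_0\le t<T$, set
$$D_t=D_{t_0}+\Delta_t-\kappa_t,$$
where $\kappa_t=\min\{1/2,\Delta_t\}$ unless $t$ is a checkpoint. At the checkpoints of block $\beta$, step $k$ and lane $(r,j)$, set
$$\kappa_t=\begin{cases}\beta\eta+k\theta_r&\text{at position }0,\\ \beta\eta&\text{at position }2m-2.\end{cases}\tag{2}$$

All $\kappa_t$ lie in $[0,1/2]$, so a period with positive nominal demand has positive demand. If period $t$ has nominal demand 0, then neither $t-1$ nor $t$ is a checkpoint, and $d_t=0$.

**Setup costs.** For a main period $t$, let $y_t=\mathbf 1\{X_t>0\}$. If $y_t=1$, we say that a *lot* of type $i(t)$ is made. Define the integer *nominal surplus*
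$$Y_t=\sum_{t_0<t'\le t}s_{i(t')}y_{t'}-\Delta_t,$$
and put
$$W=\sum_{t\text{ in a round}}\big(Y_{t-1}+Y_t-(q-1)\big)=\sum_{t\text{ main}}\mu_ty_t-\mu_0.$$
The second expression, obtained by collecting terms, defines positive integers $\mu_t$ and $\mu_0$. Let
$$K=\lceil(T+2)D_T\rceil+1,\qquad M=4T\lceil K\mu_0+2D_T\rceil.$$

A *prohibited* center has setup cost $M$. In a closed period all centers are prohibited. In an open period $t$, the centers $\ell>\pi(i(t))$ are prohibited, and center 1 has setup cost
$$\alpha_{1,t}=K\mu_t-D_{t-1}\mathbf 1\{t-1\text{ is a checkpoint}\}\ \ge0.$$
In period 1, all centers except center 1 are prohibited.

**Remaining costs.** In period $1+i$, for $i\in[m]$, the centers $\ell>\pi(i)$ have unit cost $M$. The holding cost is $2M$ per unit in periods $1,\dots,t_0$. A further 2 per unit is charged in each period $o_\beta$. The acquisition cost is
$$G=M\sum_{i=1}^m b_i+L\Big(2m\,b_1+2R\sum_{i=2}^m b_i\Big).$$

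Finally, define the threshold
$$C^*=M\sum_{i=1}^m U_i+K\mu_0-2\sum_{\beta=1}^L D_{o_\beta}.$$

### 4.3. The setup pattern

A *reading* for block $\beta$ consists of a lane $(r,j)$ and a record $(\tau,a)$ such that
$$\tau+a_2+\dots+a_m\le R\qquad\text{and}\qquad w_j\in S_\beta(r,j).$$
Call a binary vector $y$ *valid* if it vanishes in closed periods, all $Y_t\ge0$, and $W=0$.

**Lemma 3.** *If all $Y_t\ge0$, then $W\ge0$. A valid $y$ determines a reading in each block, in the way described in the proof. Every sequence of readings arises from a valid $y$ that has a lot in each selector.*

*Proof.* In a round, $Y$ decreases by 1 modulo $q$ in each period. So the $q$ values $Y_{t-1}$ have distinct residues, as do the $q$ values $Y_t$. If they are nonnegative, each list sums to at least $q(q-1)/2$. Hence $W\ge0$, with equality exactly when all these values lie in $\{0,\dots,q-1\}$.

In that case, a round entered with surplus $\sigma$ has exactly one lot, in the period labeled $\sigma$, and ends with surplus $\sigma$. Call $\sigma$ the *state* of the round. Within the round, $Y_t=0$ only in the period labeled $\sigma-1\pmod q$.

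Let $y$ be valid and consider one block. The opening round has its state at position 0 of some lane $(r,j)$. Between consecutive rounds the state increases by 1 if there is a control lot, and otherwise stays the same. Position $2m+1$ is always closed, so the state remains in its lane.

Price rounds permit only even positions, so each step has either two control lots or none. The final position is $2m$. Thus exactly $m$ steps $\tau_1<\dots<\tau_m$ have control lots. The gate round of step $\tau_\varphi$ has its state at position $2\varphi-1$. For $1\le\varphi<m$, the state has phase $\varphi$ in all rounds of steps $\tau_\varphi,\dots,\tau_{\varphi+1}-1$. Define
$$\tau=\tau_1,\qquad a_1=1,\qquad a_{\omega(\varphi)}=\tau_{\varphi+1}-\tau_\varphi\quad(1\le\varphi<m).\tag{3}$$
Then $w_j=\tau_1$ if $j=1$, and $w_j=\tau_2$ if $j\ge2$. The acceptance rule therefore says exactly that $w_j\in S_\beta(r,j)$.

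Conversely, a reading determines $\tau_1<\dots<\tau_m\le R$ through (3). This fixes the lots after the selector, and they all fall in open periods. Suppose that the block is entered with surplus $\sigma\in\{0,\dots,q-1\}$ and that the required opening state is $\sigma'$. Place $q+\sigma'-\sigma$ lots in the selector. This number lies between 1 and $2q-1$, and the surplus stays nonnegative. ∎

### 4.4. The cost of a block

Call a feasible solution *regular* if it uses no prohibited center. In a regular solution, period 1 forces $c_1\ge1/2$. Hence center 1 pays its setup cost in a main period exactly when $y_t=1$. Moreover, $y$ vanishes in closed periods, and the *idle capacity*
$$e_t=b_{i(t)}y_t-X_t$$
is nonnegative in every main period.

Collecting the costs of a regular solution gives
$$\text{cost}-C^*=ME+KW+\sum_{\beta=1}^L\Phi_\beta,\tag{4}$$
where
$$E=\sum_{i=1}^m\big(\max\{X_{1+i},b_i\}-U_i\big)+2\sum_{t=1}^{t_0}I_t$$
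and
$$\Phi_\beta=2m\,b_1+2R\sum_{i\ge2}b_i+2(I_{o_\beta}+D_{o_\beta})+\sum_{t\in\beta}p_tX_t-\sum_{\text{checkpoints }t\in\beta}D_ty_{t+1}.$$

Associate with the capacities the deviations $z_i=b_i-s_i$ and the vector $\xi$ given by
$$\xi_1=(2m-2)z_1,\qquad \xi_i=z_i+(z_2+\dots+z_m)\quad(i\ge2).\tag{5}$$
This map is invertible, since $z_i=\xi_i-(\xi_2+\dots+\xi_m)/m$ for $i\ge2$. In particular, $\|z\|_\infty\le2\|\xi\|_\infty$.

For a valid $y$ and a given block, let $u$ and $v$ be the periods just before the gate lots of steps $\tau_1$ and $\tau_m$. By the proof of Lemma 3, these are the only checkpoints of the block that are followed by a lot. They are also its only checkpoints with $Y_t=0$. Let $t^*$ be the first control period of step $\tau_1$.

**Lemma 4.** *Let $y$ be valid, and let block $\beta$ have lane $(r,j)$ and record $(\tau,a)$. For any capacities,*
$$\sum_{u<t\le v}b_{i(t)}y_t-(D_v-D_u)=a\cdot\xi-\tau\theta_r.\tag{6}$$
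*For any regular solution with setup vector $y$,*
$$\Phi_\beta=I_u+I_v+\sum_{u<t\le v}e_t+2e_{t^*}+\sum_{t\in\beta}\rho_te_t.\tag{7}$$
*In particular, $\Phi_\beta\ge0$, and $\Phi_\beta=0$ implies that $\xi$ stores $(\tau,a)$ in row $r$.*

*Proof.* Put $A=a_2+\dots+a_m=\tau_m-\tau_1$. The interval $(u,v]$ contains $2m-2$ control lots, together with the gate and price lots of steps $\tau_1,\dots,\tau_m-1$. Its numbers of lots of each type are therefore
$$n_1=2m-2,\qquad n_i=a_i+A\quad(i\ge2).$$
Since $Y_u=Y_v=0$, we have $\Delta_v-\Delta_u=\sum_i n_is_i$. By (2), $D_v-D_u=\sum_i n_is_i+\tau\theta_r$. By (5), $\sum_i n_iz_i=a\cdot\xi$. This proves (6).

We now evaluate the terms of $\Phi_\beta$. The discounts $\rho_t$ of the $R$ price lots of type $i$ sum to $2(R-A)+(A-a_i)=2R-n_i$. Hence
$$2m\,b_1+2R\sum_{i\ge2}b_i=\sum_i n_ib_i+2b_1+\sum_{t\in\beta}\rho_tb_{i(t)}y_t.$$

Every lot in $(o_\beta,u]$ other than the one in $t^*$ has unit cost $2-\rho_t$. Every other lot of the block has unit cost $-\rho_t$. Inventory balance over $(o_\beta,u]$ thus gives
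$$2(I_{o_\beta}+D_{o_\beta})+\sum_{t\in\beta}p_tX_t=2(I_u+D_u)-2X_{t^*}-\sum_{t\in\beta}\rho_tX_t.$$

The checkpoint sum equals $D_u+D_v$. Altogether,
$$\Phi_\beta=\sum_i n_ib_i+2I_u+D_u-D_v+2e_{t^*}+\sum_{t\in\beta}\rho_te_t.$$
Inventory balance over $(u,v]$ gives
$$\sum_i n_ib_i=I_v-I_u+D_v-D_u+\sum_{u<t\le v}e_t,$$
and (7) follows. If $\Phi_\beta=0$, the last equation reduces to $\sum_i n_ib_i=D_v-D_u$. Then (6) gives $a\cdot\xi=\tau\theta_r$. ∎

### 4.5. Correctness of the reduction

**Lemma 5.** *If one of the instances has a solution of cost at most $C^*$, then the formula is satisfiable.*

*Proof.* We first bound $E$. In any feasible solution, $\sum_i(X_{1+i}-U_i)=I_{t_0}-I_1$ and $X_{1+i}\le U_i+I_{1+i}$. Therefore
$$E=I_{t_0}-I_1+\sum_i(b_i-X_{1+i})^++2\sum_{t=1}^{t_0}I_t\ \ge\ I_{t_0}+\sum_i(b_i-U_i)^+.\tag{8}$$

All setup costs are nonnegative, and negative unit costs save at most $2D_T$. So the total cost is at least
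$$M\Big(\sum_iU_i+E\Big)+(\text{setup costs paid})-2D_T.$$
A solution of cost at most $C^*$ thus satisfies
$$ME+(\text{setup costs paid})\le K\mu_0+2D_T\le \frac{M}{4T}.$$
It is therefore regular, and $E\le1/(4T)$.

Next we show that $y$ is valid. By (8), $I_{t_0}\le E$ and $b_i\le s_i+\zeta+E$. For every main period,
$$0\le I_t\le Y_t+\kappa_t+T(\zeta+E)<Y_t+1.$$
As $Y_t$ is an integer, $Y_t\ge0$. By Lemma 3, $W$ is a nonnegative integer. The definition of $\Phi_\beta$ gives $\sum_\beta\Phi_\beta\ge-(T+2)D_T>-K$. Hence (4) forces $W=0$, and $y$ is valid.

By Lemma 4, all terms on the right of (4) are now nonnegative, so every $\Phi_\beta$ is zero. Thus $\xi$ stores the record of each block in the row given by that block's lane. Block $r\le m$ must use lane $(r,1)$, so every row stores a record. By Lemma 2(a), this record is unique.

Assign the variables of $V_{r,j}$ according to word $j$ of the record in row $r$. If a clause block $\beta$ uses lane $(r,j)$, then this word lies in $S_\beta(r,j)$. Hence every clause is satisfied. ∎

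**Lemma 6.** *If the formula is satisfiable, then one of the instances has a solution of cost $C^*$.*

*Proof.* Apply Lemma 2(b) to the residues that encode a satisfying assignment. Obtain $z$ from (5) and put $b=s+z$, so that $|b_i-s_i|\le\zeta$. Then $b_1$ is the smallest coordinate, and all coordinates lie in $[1/2,D_T]$. Let $B$ be the sorted vector, and choose $\pi$ with $b_i=B_{\pi(i)}$.

In block $r\le m$, use lane $(r,1)$. In a clause block, use a lane $(r,j)$ such that $V_{r,j}$ contains the variable of a true literal of the clause. In both cases use the record stored in row $r$. These are readings, so Lemma 3 supplies a valid $y$ with a lot in each selector.

Let $u_\beta$ and $v_\beta$ be the periods $u$ and $v$ of block $\beta$, and put
$$Z_t=\sum_{t_0<t'\le t}z_{i(t')}y_{t'}.$$
Any two values of $Z$ differ by at most $T\zeta=\eta/4$. Define $\delta_1,\dots,\delta_L$ by
$$\delta_1+\dots+\delta_\beta=\kappa_{u_\beta}+Z_{u_\beta}.\tag{9}$$
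Since $\beta\eta\le\kappa_{u_\beta}\le\beta\eta+\zeta$, each $\delta_\beta$ lies in $[\eta/2,3\eta/2]$. In particular, $0<\delta_\beta<b_1$.

Produce $X_t=d_t$ in the initial periods. In the main periods produce $X_t=b_{i(t)}y_t$, except that one selector lot in each block $\beta$ is reduced by $\delta_\beta$. For $t$ in block $\beta$,
$$
\begin{aligned}
I_t&=Y_t+\kappa_t+Z_t-(\text{reductions made up to }t)\\
&\ge Y_t+\kappa_t-\kappa_{u_\beta}-\eta/4\\
&\ge Y_t+\kappa_t-1/2.
\end{aligned}
$$
This is nonnegative if $Y_t\ge1$ or $\kappa_t=1/2$. Three cases remain:

- If $\Delta_t=0$, no demand has occurred since $t_0$, so $I_t\ge0$.
- If $t=u_\beta$, then $I_t=0$ by (9).
- If $t=v_\beta$, then $I_t=I_{u_\beta}=0$ by (6), since the lots in $(u_\beta,v_\beta]$ are full and $\xi$ stores the record.

Finally, $I_{T-1}\le(q-1)+1/2+\eta/4<q$, so we can produce $X_T=q-I_{T-1}$ at no cost.

The solution is feasible and regular, with $E=W=0$. By (7), every $\Phi_\beta$ is zero. By (4), the cost is $C^*$. ∎

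### 4.6. Proof of Theorem 2

Add 2 to every unit production cost, in every period and center. This adds the constant $2D_T$ to the cost of every feasible solution, and we adjust $C^*$ accordingly. Then multiply all demands, all setup costs and the threshold by the common denominator $32LT\Lambda Q^m$. This scales all solutions and their costs by the same factor.

The data are now nonnegative integers with $O(m^2\log T)$ bits. Unit costs are nondecreasing in the center index, and $G$ is a nonnegative linear combination of the $c_\ell$. So the instances are simple. For fixed $m$, all $(m-1)!$ of them can be constructed in time $T$ times a polynomial in the size of the formula. By Lemmas 5 and 6, their optimal values decide satisfiability.

For any fixed clause width there are $n^{O(1)}$ distinct clauses. By (1), $T\le2^{n/m^2}n^{O(1)}$ for fixed $m$.

(a) We may assume $\varepsilon\le1$. An $O(T^{m^2-\varepsilon})$ algorithm would decide satisfiability in $2^{(1-\varepsilon/m^2)n}n^{O(1)}$ time for every fixed clause width. This contradicts SETH.

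(b) Suppose that an $f(m)\,T^{o(m^2)}$ algorithm exists. Given $\delta>0$, fix $m$ so large that $\delta m^2\ge1$ and the algorithm's exponent is at most $\delta m^2$. Then 3-SAT is solved in $2^{\delta n}n^{O(1)}$ time. Since $\delta$ is arbitrary, this contradicts ETH. ∎

## 5. Concluding remarks

With $m$ given breakpoints, lot-sizing can be solved with exponent $m+2$. When $m\ge2$ breakpoints are chosen, the best exponent lies between $m^2$ and $m^2+3m+2$ under SETH. Enumerating matrices of lot counts is therefore optimal in the leading term of the exponent.

Two questions remain. The first is the linear term of the exponent, which our bounds do not determine. The second concerns the costs. Our instances use time-varying costs that reward early production, and we do not know whether the quadratic exponent is necessary for non-speculative or stationary costs.
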